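\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\tO}{\widetilde O}
\newcommand{\gsm}{\gamma_{\mathrm{sm}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert}

\title{An accelerated Frank-Wolfe algorithm for multi-category SVMs\\
that adapts to the effective dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many variants of the multi-category support vector machine can be trained by a
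dual Frank-Wolfe algorithm with closed-form steps, as shown by Tajima, Hirohashi,
Zara and Kato. With $n$ examples, their algorithm needs $O(n\kappa)$ subgradients
of the loss to reach accuracy $\eps$, where $\kappa=G^2/(\lambda\eps)$, $\lambda$
is the regularization parameter and $G$ is the scale of the subgradients. The
block-coordinate version needs $\tO(n+\kappa)$. We give a new direction finding
step that lowers the count to $\tO(n+\sqrt{d_\eps\kappa})$. Here $d_\eps$ is an
effective dimension of the risk at its optimum. It never exceeds the number of
parameters, it is much smaller when the feature spectrum decays or few scores are
nearly tied, and the algorithm does not need to know it. All updates are in closed
form, the cost per subgradient is unchanged, and the output is certified by a
duality gap. The result holds for every convex Lipschitz loss and extends to
Moreau envelopes. We also prove that the bound is optimal up to logarithmic
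factors among all randomized algorithms with the same oracle.
\end{abstract}

\section{Background and Motivation}

A multi-category classifier gives a score to each of $m$ categories and predicts
from the largest scores. The multi-category support vector machine (MC-SVM) of
Crammer and Singer~\cite{CS} learns all the scores by one convex program, as do
the structured SVM~\cite{TJHA} and the top-$k$ SVM~\cite{LHS}. The losses of these
machines are nonsmooth, but a subgradient is easy to find by a maximization or a
sort. We therefore measure a training algorithm by the number of single-example
subgradients it computes, called \emph{oracle calls}, and by the work per call.

Tajima, Hirohashi, Zara and Kato~\cite{THZK} treated these machines together
through the class of \emph{max dot over simplex} (mdos) losses. Their main theorem
says that the direction finding step and the line search step of the dual
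Frank-Wolfe method have closed forms for every mdos loss. They proved the same for
the Moreau envelope. The standard analysis~\cite{Jaggi} then bounds the number of
oracle calls by $O(n\kappa)$, with $\kappa=G^2/(\lambda\eps)$. The
block-coordinate Frank-Wolfe method (BCFW) of Lacoste-Julien et al.~\cite{BCFW}
also has closed-form steps and needs $\tO(n+\kappa)$ calls. To our knowledge, this
is the best published dimension-free bound that uses only subgradients.

Faster rates are known at a price. Away and pairwise steps give linear rates that
depend on the facial geometry of the dual polytope~\cite{LJJ}. Accelerated
stochastic dual coordinate ascent (SDCA) needs $\tO(n+\sqrt{n\kappa})$ steps, each
of which solves a proximal problem for the loss~\cite{SSZ}. Cutting-plane methods
depend logarithmically on $1/\eps$, but they use matrix computations and their
call counts grow with the dimension~\cite{Dong,HWP}. Two other results are close
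in spirit to ours. Agarwal et al.~\cite{Agarwal} replaced $n$ by the dimension $d$
under the square root for least squares and for scalar losses with second
derivative bounded above and below; they left more general losses open.
Sakaue~\cite{Sakaue} obtained small-loss regret bounds with leading term $\sqrt d$
for nonsmooth online learning, using Newton-type matrix updates.

The main result of this paper is a Frank-Wolfe algorithm that needs
\[
  \tO\bigl(n+\sqrt{d_\eps\,\kappa}\bigr)
\]
oracle calls, keeps closed-form updates, and spends no more on a call than the
algorithm of~\cite{THZK}. The ambient dimension does not appear, even in the
logarithms. The effective dimension $d_\eps$ counts the directions in which the
risk is sensitive to perturbations of the optimum. For instance, if $m$ is fixed
and the $j$-th eigenvalue of the inputs is $O(j^{-a})$ with $a>1$, the bound is
$\tO(n+\kappa^{1/2+1/(2a)})$ in any dimension. We extend the result to Moreau
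envelopes and prove a lower bound that matches it up to logarithms.

Our direction finding step follows a particle that is kicked by subgradients at
random times. Several ingredients come from earlier work. Kicks whose rate depends
on the slope of the potential are the basis of velocity-jump
samplers~\cite{BPS,MRZ}. Such samplers have been combined with subsampling and
control variates~\cite{ZigZag} and used to study stochastic gradient
descent~\cite{YNI}. Restarted Hamiltonian motion is known to accelerate smooth
convex optimization~\cite{FW25,Wang}. Our energy estimate uses time reversal in the
manner of Jarzynski and Crooks~\cite{Jarzynski,Crooks}. Measuring complexity by
tolerance to Gaussian noise is familiar from PAC-Bayes margin bounds~\cite{LST}.

\textbf{Notation:}
We write $[n]=\{1,\dots,n\}$, $e_j$ for the $j$-th unit vector, $\one$ for the
all-ones vector, and $\nm{\cdot}$ for the Euclidean norm. The indicator of an event
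$\cE$ is $1_\cE$, and $\xi$ is a standard Gaussian vector. The symbol $\tO$ hides
powers of $\log n$, $\log m$ and $\log\kappa$.

\section{Methods and Technical Solutions}

\subsection{MC-SVM and its Variants}

Let $(x_i,y_i)$, $i\in[n]$, be the examples, and let
$\Psi_i=[\psi(x_i,1),\dots,\psi(x_i,m)]\in\bR^{d\times m}$ hold their features.
The task is to minimize
\[
  P(w):=\frac\lambda2\nm w^2+R(w),\qquad
  R(w):=\frac1n\sum_{i=1}^nf_i(w),\qquad f_i(w):=\Phi_i(\Psi_i^\top w).
\]
The minimizer is denoted by $w_\star$. A loss is mdos-type~\cite{THZK} if
$\Phi_i(s)=\max_{\beta\in\mathcal B}\ip{\beta}{\one-e_{y_i}+s-s_{y_i}\one}$ for a
polytope $\mathcal B$. This covers the max hinge loss and the weighted and
unweighted top-$k$ and Usunier losses. We assume only that
\begin{equation}\label{eq:loss}
  f_i(w)=\max_{a\in\cC_i}\ell_i(w;a),\qquad
  \ell_i(w;a):=b-\ip{\Psi_i\alpha}{w}\quad\text{for }a=(\alpha,b),
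\end{equation}
where $\cC_i\subset\bR^m\times\bR$ is convex, and that we know a number $G$ with
\[
  \nm{\Psi_i(\alpha-\alpha')}\le G
  \qquad\text{for all $i$ and all }(\alpha,b),(\alpha',b')\in\cC_i .
\]
An mdos loss has this form with $\alpha=\ip\beta\one e_{y_i}-\beta$ and
$b=\alpha_{y_i}$. So does every convex Lipschitz loss, including the structured
hinge loss, with $\cC_i=\{(\alpha,b):b\le-\Phi_i^*(-\alpha)\}$. An \emph{oracle
call} at $(i,w)$ returns a maximizer in~\eqref{eq:loss}, with ties broken by any
fixed measurable rule. This amounts to one value and one subgradient of $\Phi_i$.

\textbf{Dual problem:}
For $A=(a_1,\dots,a_n)\in\prod_i\cC_i$, put
$w(A):=\frac1{\lambda n}\sum_i\Psi_i\alpha_i$ and
\begin{equation}\label{eq:dual}
  D(A):=\min_w\Bigl\{\frac\lambda2\nm w^2+\frac1n\sum_i\ell_i(w;a_i)\Bigr\}
  =\frac1n\sum_ib_i-\frac\lambda2\nm{w(A)}^2 .
\end{equation}
For mdos losses this is the Fenchel dual used in~\cite{THZK}. Storing the offsets
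$b_i$, as in~\cite{BCFW}, keeps it quadratic for all losses. Since
$D(A)\le P(w_\star)$, the inequality $P(z)-D(A)\le\eps$ certifies that $z$ is an
$\eps$-minimizer. Throughout, $\kappa:=G^2/(\lambda\eps)\ge1$.

\subsection{Effective Dimension}

\begin{definition}
The effective dimension $d_\eps$ is the least integer $k\ge1$ for which there is
an orthogonal projector $\Pi$ with $\dim\ker\Pi\le k$ and
\begin{equation}\label{eq:deff}
  \E\,R\Bigl(w_\star+\sqrt{\tfrac{\eps}{\lambda k}}\;\Pi\xi\Bigr)\le R(w_\star)+\eps .
\end{equation}
\end{definition}

In words, once $k$ directions are frozen, the risk tolerates noise of variance
$\eps/(\lambda k)$ in all the other directions at once. There are three common
reasons for $d_\eps$ to be small.

\begin{theorem}\label{thm:deff}
\begin{enumerate}
\item[(a)] \emph{Low rank.}
$d_\eps\le\max\{1,\operatorname{rank}[\Psi_1,\dots,\Psi_n]\}\le\min\{d,nm\}$.
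\item[(b)] \emph{Spectral decay.} Let $\psi(x,j)=e_j\otimes x$, and let the loss be
mdos-type with $\mathcal B$ in the unit $\ell_1$ ball. If $\mu_1\ge\mu_2\ge\cdots$
are the eigenvalues of $\frac1n\sum_ix_ix_i^\top$, then
\[
  d_\eps\le1+\min_{j\ge0}\Bigl\{mj+\frac{8\log(2m)}{\lambda\eps}\sum_{l>j}\mu_l\Bigr\}.
\]
\item[(c)] \emph{Few near-ties.} Let each $f_i$ be the maximum of at most $\nu$
pieces $\ell_i(\cdot;a)$, and let $\ell_i^\star$ be a largest piece at $w_\star$.
Given $k\ge1$, call a piece $\ell$ of $f_i$ nearly tied if
\[
  \ell_i^\star(w_\star)-\ell(w_\star)\le G\sqrt{2\eps\log(\nu\kappa)/(\lambda k)} .
\]
If the vectors $\nabla\ell-\nabla\ell_i^\star$, over all $i$ and all nearly tied
pieces, span at most $k$ dimensions, then $d_\eps\le k$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:deff}. For the max hinge loss, (c) gives
$d_\eps\le k$ when at most $k$ pairs of an example and a rival category are nearly
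tied at the optimum.

\subsection{Frank-Wolfe Algorithm}

\begin{theorem}\label{thm:main}
For every loss of the form~\eqref{eq:loss}, Algorithm~\ref{alg} stops almost surely
and returns $z$ and a feasible $A$ with $P(z)-D(A)\le\eps$. All its updates are in
closed form, and it does not use $d_\eps$. With $L:=2\log(30\kappa)$, the expected
number of oracle calls is
\[
  O\Bigl(L^2\bigl(n\log(10n)+\sqrt{L\,d_\eps\,\kappa}\bigr)\Bigr).
\]
\end{theorem}

Appendix~\ref{app:main} contains the proof. We now describe the steps. Replacing
$(w,\Psi_i,G)$ by $(\sqrt\lambda\,w,\Psi_i/\sqrt\lambda,G/\sqrt\lambda)$ preserves
the objective values, $\kappa$ and $d_\eps$. We therefore take $\lambda=1$ in this
subsection and in Appendix~\ref{app:main}.

The algorithm has one running parameter $N$, which it doubles on a fixed schedule.
Put
\begin{equation}\label{eq:par}
  \delta:=10^{-5},\quad H:=\lceil4L/\delta\rceil,\quad h:=2\pi/N,\quad
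  \theta:=16hG^2,\quad\sigma^2:=128Lh^2G^2,
\end{equation}
and define the increasing function
\[
  p(\omega):=\frac14+\frac1{4L}\log\frac{1+e^{\omega/\theta+L}}{1+e^{\omega/\theta-L}}
  \in\Bigl(\frac14,\frac34\Bigr).
\]

\textbf{One lap:}
Fix the dual variable $A$. A lap takes a position $q_0\in\bR^d$ and a weight
$c\in(0,1]$. It draws a velocity $v_0\sim\cN(0,\sigma^2I)$ and the times
$t_1<t_2<\cdots$ of a Poisson process of rate $1/h$ on $[0,2\pi]$. Between these
times $\dot q=v$ and $\dot v=-q$, so an interval of length $t$ acts by the rotation
\[
  (q,v)\mapsto(q\cos t+v\sin t,\ v\cos t-q\sin t).
\]
At time $t_l$ the lap does the following.
\begin{enumerate}
\item Draw $i_l$ uniformly from $[n]$, and draw $\hat J_l$ from the exponential
distribution with mean $2h$.
\item Call the oracle at $(i_l,\,w(A)+q)$. With its answer
$\hat a_l=(\hat\alpha_l,\hat b_l)$, put $g_l:=c\,\Psi_{i_l}(\alpha_{i_l}-\hat\alpha_l)$.
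\item Put $J_l:=\hat J_l$ with probability $p(\ip v{g_l})$, and $J_l:=0$ otherwise.
Replace $v$ by $v-J_lg_l$.
\end{enumerate}
A lap makes $N$ calls on average. Kicks are accepted more often when the particle
moves uphill, and this stops their noise from building up in the velocity.

\textbf{Direction finding step:}
Start from $q_0\sim\cN(0,\sigma^2I)$ and $c=1/\kappa$. Run a number of laps drawn
uniformly from $\{H+1,\dots,2H\}$. For each lap draw $\tau'$ uniformly from
$[0,4\pi]$ and put $\tau:=\min\{\tau',2\pi\}$. The next lap starts from the position
$q_\tau$ of the current one. If $\tau<2\pi$, its weight is raised to
$\min\{1,(1+\delta)c\}$; otherwise the weight stays the same. From the last lap,
compute
\begin{equation}\label{eq:dir}
  \bar q:=\frac1{2\pi}\Bigl(v_0-v_{2\pi}-\sum_lJ_lg_l\Bigr),\qquad
  u_i:=a_i+\frac{n}{2\pi\Omega}\sum_{l:\,i_l=i}J_l(\hat a_l-a_i),
\end{equation}
where $\Omega:=\max\{4,\max_i\frac n{2\pi}\sum_{l:i_l=i}J_l\}$. The vector $\bar q$
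is the time average of $q_t$ over the lap. Each $u_i$ is a convex combination of
$a_i$ and oracle answers, so $U=(u_1,\dots,u_n)$ is feasible. It takes the place of
the vertex used by the classical method.

\textbf{Line search step:}
Let $\Delta A:=U-A$, with offsets $\Delta b_i$. The maximizer of
$D(A+\gamma\Delta A)$ on $[0,1]$ is
\begin{equation}\label{eq:ls}
  \gamma=\max\Bigl\{0,\min\Bigl\{1,
  \frac{\frac1n\sum_i\Delta b_i-\ip{w(A)}{w(\Delta A)}}{\nm{w(\Delta A)}^2}\Bigr\}\Bigr\}.
\end{equation}
If the denominator vanishes we take the better endpoint. For mdos losses this is
the line search of~\cite{THZK}.

\begin{algorithm}[t]
\caption{Accelerated Frank-Wolfe algorithm.}\label{alg}
\begin{algorithmic}[1]
\STATE $A':=$ the oracle answers at $0$; \ $z:=w(A')$; \ $A:=$ the oracle answers at $z$;
\STATE $N:=20n\log(10n)$;
\WHILE{$P(z)-D(A)>\eps$}
\STATE compute $\bar q$ and $U$ by the direction finding step~\eqref{eq:dir};
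\STATE replace $z$ by $w(A)+\bar q$ if this lowers $P$;
\STATE $A:=A+\gamma(U-A)$ with $\gamma$ from~\eqref{eq:ls};
\STATE after every $\lceil13L\rceil$ iterations, double $N$;
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\subsection{Extension to Moreau Envelope}

For $\gsm>0$, let $P_{\mathrm m}$ be the objective in which $\Phi_i(s)$ is replaced
by its Moreau envelope $\min_t\{\Phi_i(s+t)+\nm t^2/(2\gsm)\}$. Its dual is
$D_{\mathrm m}(A):=D(A)-\frac{\gsm}{2n}\sum_i\nm{\alpha_i}^2$. As in~\cite{THZK}, we
use only the oracle of the original loss and never evaluate the envelope.

\begin{theorem}\label{thm:moreau}
Suppose that $\nm{\alpha-\alpha'}\le B$ within each $\cC_i$, and put
$\kappa_{\mathrm m}:=\kappa+n\gsm B^2/\eps$. Applied to the features
\[
  \widetilde\Psi_i:=\begin{bmatrix}\Psi_i\\ \sqrt{\lambda n\gsm}\;e_i\otimes I_m\end{bmatrix},
\]
Algorithm~\ref{alg} yields $z$ and $A$ with $P_{\mathrm m}(z)-D_{\mathrm m}(A)\le\eps$.
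Up to powers of $\log n$ and $\log\kappa_{\mathrm m}$, the expected number of oracle
calls is $n+(\tilde d_\eps\kappa_{\mathrm m})^{1/2}$, where $\tilde d_\eps\le nm$ is
the effective dimension of the problem with features $\widetilde\Psi_i$.
\end{theorem}

This is proved in Appendix~\ref{app:moreau}. In particular, the dependence on the
accuracy improves from $1/\eps$ to $1/\sqrt\eps$ for every smoothing parameter.

\subsection{Time Complexity}

We count real arithmetic operations, elementary functions and scalar random draws
at unit cost. Besides the subgradient of $\Phi_i$, a call needs one product with
$\Psi_i^\top$, one with $\Psi_i$, and $O(d+m)$ further operations. This is $O(md)$
in general and $O(d)$ when $\psi(x,j)=e_j\otimes x$, which are the costs per example
in~\cite{THZK}. The line search and the gap cost as much as $O(n)$ calls. Drawing
$\tau$ before its lap avoids storing the path, so the working memory is $O(nm+d)$.

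The same bounds hold for Theorem~\ref{thm:moreau}. A call reads and changes only $m$
of the $nm$ added coordinates. The others rotate independently and can be brought
up to date when they are next needed.

\section{Theoretical Evaluation}

\subsection{Convergence Speed}

Table~\ref{tab} compares the bounds. In the setting of Theorem~\ref{thm:deff}(b)
with $\nm{x_i}\le1$, we may take $G=4$. The choice $j=0$ gives $d_\eps=\tO(\kappa)$,
which recovers the bound of BCFW for arbitrary data. If $\mu_j=O(j^{-a})$ with
$a>1$, the choice $j=\lfloor(\kappa/m)^{1/a}\rfloor$ gives
\[
  \tO\bigl(n+m^{(a-1)/(2a)}\kappa^{(a+1)/(2a)}\bigr)
\]
calls. The last column of the table shows the case $a=2$, with $m$ fixed and
$\lambda=1/n$ as in the convergence experiments of~\cite{THZK}. There,
polylogarithmically many passes over the data suffice down to $\eps=n^{-1/3}$.

\begin{table}[t]
\centering
\caption{Number of single-example steps, up to logarithmic factors.}\label{tab}
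\begin{tabular}{llll}
\toprule
Method & Access to the loss & Steps & Example\\
\midrule
Frank-Wolfe~\cite{THZK} & subgradient & $n\kappa$ & $n^2/\eps$\\
BCFW~\cite{BCFW} & subgradient & $n+\kappa$ & $n/\eps$\\
Accelerated SDCA~\cite{SSZ} & proximal map & $n+\sqrt{n\kappa}$ & $n/\sqrt\eps$\\
Theorem~\ref{thm:main} & subgradient & $n+\sqrt{d_\eps\kappa}$ & $n+(n/\eps)^{3/4}$\\
\bottomrule
\end{tabular}
\end{table}

Our bound improves on accelerated SDCA when $d_\eps\ll n\ll\kappa$, despite the
weaker oracle. If $d_\eps>n$ and the proximal map is available, the bound for
accelerated SDCA is the smaller one, by at most a factor $\tO(\sqrt m)$.

\subsection{Optimality}

Algorithm~\ref{alg} can be run knowing only the affine functions $\ell_i(\cdot;a)$
returned by the oracle. In this model its bound cannot be improved beyond logarithms.

\begin{theorem}\label{thm:lower}
Let $n$ and $k$ be integers with $16\le n\le\kappa/800$ and $1\le k\le\kappa$.
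Consider a randomized algorithm that learns about the examples only through values
and subgradients of the $f_i$. Suppose that it finds an $\eps$-minimizer with
probability at least $2/3$, under any tie-breaking rule, on every mdos instance with
$n$ examples, $G^2/(\lambda\eps)=\kappa$ and $d_\eps\le k$. Then its worst-case number
of oracle calls is $\Omega(n+\sqrt{k\kappa/\log\kappa})$.
\end{theorem}

The proof, in Appendix~\ref{app:lower}, puts no restriction on the query points.

\section{Conclusions}

Closed-form Frank-Wolfe training of MC-SVMs is not limited to the rate $1/\eps$.
With a different direction finding step, $\tO(n+\sqrt{d_\eps\kappa})$ subgradients
suffice for every convex Lipschitz loss, at the same cost per subgradient, and this
count is nearly optimal. The result is theoretical. The constants in~\eqref{eq:par}
were chosen to keep the proof short and are far too conservative for practice, and
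we report no experiments.

\appendix

\section{Proof for Theorem~\ref{thm:deff}}\label{app:deff}

Write $\rho:=\sqrt{\eps/(\lambda k)}$.

(a) Let $\ker\Pi$ be the span of the columns of all the $\Psi_i$. The perturbation
then changes no score.

(b) Take $\Pi=I_m\otimes\Pi_0$, where $\Pi_0$ removes the top $j$ eigenvectors. Each
score of example $i$ changes by a centered Gaussian with standard deviation
$\rho\nm{\Pi_0x_i}$. The loss is $2$-Lipschitz for the $\ell_\infty$ norm. By the
Gaussian maximal inequality and Cauchy--Schwarz, the expected increase of $R$ is at
most
\[
  2\rho\sqrt{2\log(2m)}\;\frac1n\sum_i\nm{\Pi_0x_i}
  \le\rho\Bigl(8\log(2m)\sum_{l>j}\mu_l\Bigr)^{1/2}.
\]
This is at most $\eps$ when $k\ge8\log(2m)\sum_{l>j}\mu_l/(\lambda\eps)$, and
$\dim\ker\Pi\le mj$.

(c) Let $\ker\Pi$ be the span in the statement. For a nearly tied piece,
$\ell-\ell_i^\star$ is unchanged by the perturbation and stays nonpositive. For any
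other piece, with $t:=\sqrt{2\log(\nu\kappa)}$ and $Z\sim\cN(0,1)$,
\[
  \E\bigl[(\ell-\ell_i^\star)(w_\star+\rho\Pi\xi)\bigr]_+
  \le\rho G\,\E[Z-t]_+\le\rho Ge^{-t^2/2}
  =\frac{\eps\sqrt{\kappa/k}}{\nu\kappa}\le\frac\eps\nu .
\]
Sum over the pieces and use $\E\,\ell_i^\star(w_\star+\rho\Pi\xi)=f_i(w_\star)$. \qed

\section{Proof for Theorem~\ref{thm:main}}\label{app:main}

We show that an iteration contracts the expected gap once $N$ is large enough, and
then count the calls. For the current $A$, define the residuals
\[
  r_i(q):=f_i(w(A)+q)-\ell_i(w(A)+q;a_i),\qquad r:=\frac1n\sum_ir_i .
\]
They are nonnegative, convex and $G$-Lipschitz. An oracle answer at $w(A)+q$ gives
the subgradient $r_i'(q):=\Psi_i(\alpha_i-\hat\alpha)$, so
$g_l=c\,r_{i_l}'(q_{t_l})$. By~\eqref{eq:dual},
\begin{equation}\label{eq:F}
  F(q):=\tfrac12\nm q^2+r(q)=P(w(A)+q)-D(A).
\end{equation}
Put $q_\star:=w_\star-w(A)$, $\Delta:=F(q_\star)$ and $\Gamma:=P(z)-D(A)$.
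At initialization all the residuals vanish at $z-w(A)$, so
$\Gamma=\frac12\nm{w(A')-w(A)}^2\le G^2/2$. The gap never increases. Hence
$\Delta\le\Gamma\le G^2/2$ at all times.

In Sections~\ref{ss:entropy}--\ref{ss:dir} we fix $A$ and $z$ with $\Gamma>\eps$.
We put $k:=d_\eps$, take $\Pi$ from~\eqref{eq:deff}, and assume
\begin{equation}\label{eq:N}
  N\ge20n\log(10n),\qquad N\ge10^7\sqrt{Lk\kappa}.
\end{equation}
The second condition gives $\sigma\le\delta\sqrt{\eps/k}$. The function
$s\mapsto\E\,r(q_\star+s\Pi\xi)$ is even and convex, and $r$ differs from
$R(w(A)+\cdot)$ by an affine function. Thus~\eqref{eq:deff} gives
\begin{equation}\label{eq:tol}
  \E\,r(q_\star+s\Pi\xi)\le\Delta+\eps\qquad(0\le s\le\sigma/\delta).
\end{equation}

We use the Mecke formula~\cite[Theorem 4.1]{LP}. For a Poisson process $\mathcal P$
with intensity measure $\mu$, and $\phi$ nonnegative or integrable, it states that
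\[
  \E\sum_{x\in\mathcal P}\phi(x,\mathcal P)=\int\E\,\phi(x,\mathcal P\cup\{x\})\,\mu(dx).
\]
Here a point consists of a time, an index, a proposal $\hat J$ and a uniform variable
that decides acceptance. Adding a point does not change the earlier path. All moments
below are finite, because $\nm{(q_t,v_t)}\le\nm{(q_0,v_0)}+G\sum_l\hat J_l$.

\subsection{Energy Inequality for One Lap}\label{ss:entropy}

For a random vector $X$, let $\KL(X)$ be the relative entropy of its law with respect
to $\cN(0,\sigma^2I)$. Let $W_t$ be the sum of the jumps of $\frac12\nm v^2$ up to
time $t$.

\begin{lemma}\label{lem:energy}
Fix $c\in(0,1]$ and $t\in[0,2\pi]$. If $\E\nm{q_0}^2$ and $\KL(q_0)$ are finite, then
\[
  c\,\E r(q_t)+\frac{\sigma^2}2\KL(q_t)+\frac12\E W_t
  \le c\,\E r(q_0)+\frac{\sigma^2}2\KL(q_0)+\frac{\delta\eps}2 .
\]
\end{lemma}

\begin{proof}
Let $\omega_i(s):=\ip{v_s}{c\,r_i'(q_s)}$. Let $\omega_l^-$ and
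$\omega_l^+=\omega_l^--J_l\nm{g_l}^2$ be the values of $\ip v{g_l}$ just before and
just after time $t_l$. For a function $\phi$ on $\bR$, define
\[
  I[\phi]:=\int_0^t\frac1n\sum_i\phi(\omega_i(s))\,ds
  -\sum_{t_l\le t}\int_0^{J_l}\phi(\omega_l^--s\nm{g_l}^2)\,ds .
\]
The Lipschitz function $s\mapsto c\,r_i(q_s)$ has derivative $\omega_i(s)$ for almost
every $s$, by the subgradient inequality on both sides of $s$. Therefore
\begin{equation}\label{eq:heat}
  I[\mathrm{id}]=c\,r(q_t)-c\,r(q_0)+W_t .
\end{equation}
Let $\eta_\pm(\omega):=\theta\log(1+e^{\pm\omega/\theta-L})$ and $\eta:=\eta_+-\eta_-$.
The definition of $p$ gives
\begin{equation}\label{eq:split}
  \omega=4L\theta\bigl(p(\omega)-\tfrac12\bigr)+\eta(\omega).
\end{equation}
Put $\Lambda:=I[p-\frac12]/h$. Since $4L\theta h=\sigma^2/2$, we have
$I[\mathrm{id}]=\frac{\sigma^2}2\Lambda+I[\eta]$. We bound the two terms in turn.

\emph{Step 1: $\E I[\eta]\le\delta\eps/2$.}
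By the Mecke formula, $\E I[\eta]$ is obtained by integrating over time, and averaging
over $i$ and the path, the quantity
\begin{equation}\label{eq:rate}
  \eta(\omega)-\frac{p(\omega)}h\int_0^\infty e^{-s/(2h)}\eta(\omega-s\nm g^2)\,ds,
\end{equation}
where $g=c\,r_i'(q)$ and $\omega=\ip vg$. We have $|\eta_\pm'|\le\eta_\pm/\theta$ and
$\nm g^2/\theta\le1/(16h)$. Hence
\[
  \eta_+(\omega-s\nm g^2)\ge e^{-s/(16h)}\eta_+(\omega),\qquad
  \eta_-(\omega-s\nm g^2)\le e^{s/(16h)}\eta_-(\omega),
\]
and \eqref{eq:rate} is at most
\[
  \eta_+(\omega)\bigl(1-\tfrac{16}9p(\omega)\bigr)
  +\eta_-(\omega)\bigl(\tfrac{16}7p(\omega)-1\bigr).
\]
By~\eqref{eq:split}, $p(\theta L/2)\ge\frac12+(L/2-e^{-L/2})/(4L)\ge\frac9{16}$. The
first term is therefore nonpositive for $\omega\ge\theta L/2$, and it is at most
$\theta e^{-L/2}$ otherwise. Since $p(-\omega)=1-p(\omega)$, the same bound holds for
the second term. Finally,
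$\theta=G\sigma\sqrt{2/L}\le\delta\eps\sqrt\kappa$ and $e^{-L/2}=1/(30\kappa)$, so
$\E I[\eta]\le4\pi\theta e^{-L/2}\le\delta\eps/2$.

\emph{Step 2: time reversal.}
Let $Z_s:=(q_s,v_s)$. In this step we number only the accepted kicks in $[0,t]$, say
$l=1,\dots,b$. Given $Z_0$, their ordered times, indices and sizes have the density
\[
  \exp\Bigl(-\frac1{nh}\int_0^t\sum_ip(\omega_i(s))\,ds\Bigr)
  \prod_{l=1}^b\frac{p(\omega_l^-)}{nh}\cdot\frac{e^{-J_l/(2h)}}{2h}.
\]
Multiplying by $e^\Lambda$ turns this into
\[
  \frac{e^{-t/(2h)}}{(2nh)^b}\prod_{l=1}^b\pi_l(J_l),\qquad
  \pi_l(J):=\frac{p(\omega_l^++J\nm{g_l}^2)}h
  \exp\Bigl(-\frac1h\int_0^Jp(\omega_l^++s\nm{g_l}^2)\,ds\Bigr).
\]
Because $p\ge1/4$, each $\pi_l$ is a probability density on $(0,\infty)$. It is
determined by $i_l$ and the state just after kick $l$.

For fixed times, indices and sizes, the map $Z_0\mapsto Z_t$ is a composition of
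rotations and shears $(q,v)\mapsto(q,v-Jc\,r_i'(q))$. These are measurable bijections
that preserve Lebesgue measure; for the shears this follows from Fubini's theorem. We
may thus integrate over $Z_t$ in place of $Z_0$. With $Z_t$, the times and the indices
fixed, the function $\pi_l$ depends only on $J_{l+1},\dots,J_b$. Integrating over
$J_1,J_2,\dots,J_b$, in this order, gives $1$. The indices and the ordered times
contribute $n^bt^b/b!$, and $\sum_be^{-t/(2h)}(t/2h)^b/b!=1$. Consequently, for every
probability density $\varphi$ on $\bR^{2d}$,
\begin{equation}\label{eq:rev}
  \int\E\bigl[e^\Lambda\varphi(Z_t)\mid Z_0=\zeta\bigr]\,d\zeta=1 .
\end{equation}

Let $\rho_0$ and $\rho_t$ be the densities of $Z_0$ and $Z_t$. The latter exists
because the maps above preserve null sets. Taking $\varphi=\rho_t$ in~\eqref{eq:rev}
gives $\E[e^\Lambda\rho_t(Z_t)/\rho_0(Z_0)]\le1$. Rotations preserve the norm, so
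$W_t=\frac12(\nm{Z_t}^2-\nm{Z_0}^2)$. Jensen's inequality now yields
\[
  \E\Lambda\le\E\log\rho_0(Z_0)-\E\log\rho_t(Z_t)
  =\KL(Z_0)-\KL(Z_t)+\E W_t/\sigma^2 .
\]
Here $\KL(Z_0)=\KL(q_0)$, since $v_0$ is a fresh Gaussian, and $\KL(Z_t)\ge\KL(q_t)$.
Combining this with Step~1 and~\eqref{eq:heat} proves the lemma.
\end{proof}

\subsection{The Lower Model Built by a Lap}

Most of $\nm q^2$ and $\nm v^2$ may be harmless noise, which we now remove from the
analysis. Let $(q^\circ,v^\circ)$ be the process with the same first position, the
same initial velocities and the same restart times, but with no kicks. At any fixed
time of any lap it has law $\cN(0,\sigma^2I_{2d})$, and it is independent of the
Poisson points. Put
\[
  Q:=q-\Pi q^\circ,\qquad V:=v-\Pi v^\circ .
\]
Within a lap, $(Q,V)$ undergoes the same rotations and kicks as $(q,v)$. A lap is a
full period, so $q^\circ$ has time average $0$ and $Q$ has time average $\bar q$. In
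every lap $V_0=(I-\Pi)v_0$, so $\E\nm{V_0}^2\le k\sigma^2\le\delta^2\eps$. In the first
lap we also have $\E\nm{Q_0}^2\le\delta^2\eps$.

For a given lap, define the tangents
$m_l(q):=c\,r_{i_l}(q_{t_l})+\ip{g_l}{q-q_{t_l}}$. They satisfy
$m_l\le c\,r_{i_l}\le r_{i_l}$. Put
\begin{align*}
  M(q)&:=\frac1{2\pi}\sum_lJ_lm_l(q),&
  K&:=\nm{V_0}^2+\nm{V_{2\pi}}^2+\frac1{2\pi}\int_0^{2\pi}\nm{V_t}^2dt,\\
  S&:=\frac c{2\pi}\sum_lJ_l\,r_{i_l}(q_{t_l}),&
  \Xi&:=\frac1{2\pi}\sum_lJ_l\bigl(\hat r_l-m_l(q_\star)\bigr),
\end{align*}
where
\[
  \hat r_l:=r_{i_l}(q_\star)+r_{i_l}(q_\star+\Pi q^\circ_{t_l}/\delta)
  +r_{i_l}(q_\star+\Pi v^\circ_{t_l}/\delta).
\]
Evaluating $m_l\le r_{i_l}$ at these three points gives
\begin{equation}\label{eq:cross}
  \max\bigl\{0,\ \ip{g_l}{\Pi q_{t_l}^\circ},\ \ip{g_l}{\Pi v_{t_l}^\circ}\bigr\}
  \le\delta\bigl(\hat r_l-m_l(q_\star)\bigr).
\end{equation}
In particular, every term of $\Xi$ is nonnegative.

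\begin{lemma}\label{lem:model}
In every lap,
\begin{align}
  \min_q\bigl\{\tfrac12\nm q^2+M(q)\bigr\}&\ge S+\tfrac12\nm{\bar q}^2-\delta\Xi-3K,
  \label{eq:model}\\
  \E\bigl[S+\tfrac12\Xi\bigr]&\le3\,\E K+7(\Delta+\eps).\label{eq:self}
\end{align}
\end{lemma}

\begin{proof}
Let $\bar g:=\frac1{2\pi}\sum_lJ_lg_l$. The left side of~\eqref{eq:model} equals
$M(0)-\frac12\nm{\bar g}^2$. Writing
$q_{t_l}=\bar q+(Q_{t_l}-\bar q)+\Pi q_{t_l}^\circ$, this becomes
\[
  S+\tfrac12\nm{\bar q}^2-\tfrac12\nm{\bar g+\bar q}^2
  -\frac1{2\pi}\sum_lJ_l\ip{g_l}{Q_{t_l}-\bar q}
  -\frac1{2\pi}\sum_lJ_l\ip{g_l}{\Pi q_{t_l}^\circ}.
\]
We bound the three subtracted terms. Integrating the equation for $V$ gives
$\bar g+\bar q=(V_0-V_{2\pi})/(2\pi)$, so the first is at most $K/(2\pi)^2$. Following
$\ip{V_t}{Q_t-\bar q}$ through the lap gives
\[
  \sum_lJ_l\ip{g_l}{Q_{t_l}-\bar q}
  =\int_0^{2\pi}\bigl(\nm{V_t}^2-\nm{Q_t-\bar q}^2\bigr)dt
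  -\Bigl[\ip{V_t}{Q_t-\bar q}\Bigr]_0^{2\pi}.
\]
Since $\nm{Q_t-\bar q}\le\int_0^{2\pi}\nm{V_s}\,ds\le2\pi\sqrt K$, the second term is
at most $(1+\sqrt2)K$. The third is at most $\delta\Xi$ by~\eqref{eq:cross}. This
proves~\eqref{eq:model}.

Take $q=q_\star$ in~\eqref{eq:model} and use $\frac12\nm{q_\star}^2\le\Delta$. Together
with the definition of $\Xi$, this gives
\[
  S+(1-\delta)\Xi\le3K+\Delta+\frac1{2\pi}\sum_lJ_l\hat r_l .
\]
Replace $J_l$ by $\hat J_l$ in the last term. By independence and~\eqref{eq:tol}, its
expectation is then at most $6(\Delta+\eps)$, and~\eqref{eq:self} follows.
\end{proof}

\subsection{Bound on the Kinetic Energy}

\begin{lemma}\label{lem:kin}
In the last lap of the direction finding step,
$\E[\delta\Xi+3K]\le4400\,\delta(\Delta+\eps)$.
\end{lemma}

\begin{proof}
Imagine that all $2H$ laps are run. At the start of lap $j$, let
\[
  \cL_j:=\E\Bigl[c\,r(q_0)+\frac{\sigma^2}2\KL(q_0)+\frac14\nm{Q_0}^2\Bigr]\ge0,
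\]
where $\KL$ is taken for the law conditional on the earlier restart times. Those times
determine $c$. In the first lap $\KL(q_0)=0$ and $c=1/\kappa$. Moreover,
\eqref{eq:tol} and the Lipschitz property give
\[
  \E r(q_0)\le\Delta+\eps+G\nm{q_\star}+G\sigma\sqrt k\le3G^2 .
\]
Hence $\cL_1\le4\eps\le H\delta\eps$.

Now consider lap $j$. Condition on its restart time $\tau$ and on the earlier ones, and
apply Lemma~\ref{lem:energy} with $t=\tau$; its hypotheses hold by induction. The jump
of $\frac12\nm V^2$ at $t_l$ equals the jump of $\frac12\nm v^2$ plus
$J_l\ip{g_l}{\Pi v_{t_l}^\circ}$. So~\eqref{eq:cross} gives
\[
  W_\tau\ge\tfrac12\bigl(\nm{Q_\tau}^2+\nm{V_\tau}^2-\nm{Q_0}^2-\nm{V_0}^2\bigr)
  -2\pi\delta\,\Xi .
\]
The time $\tau$ is independent of the lap. It equals $2\pi$ with probability $1/2$ and
is otherwise uniform. Thus $\E\nm{V_\tau}^2=\frac12\E[K-\nm{V_0}^2]$. Raising $c$ for
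the next lap adds at most
\[
  \delta\,\E\bigl[c\,r(q_\tau)1_{\{\tau<2\pi\}}\bigr]
  =\frac\delta{4\pi}\int_0^{2\pi}\E[c\,r(q_t)]\,dt\le\delta\,\E S
\]
to $\cL_{j+1}$, where we used the Mecke formula and $p\ge1/4$. Altogether,
\[
  \cL_{j+1}+\tfrac18\E K
  \le\cL_j+\tfrac38\delta^2\eps+\tfrac12\delta\eps+2\pi\delta\,\E\bigl[S+\tfrac12\Xi\bigr].
\]
Insert~\eqref{eq:self} and use $6\pi\delta\le1/16$ to obtain
\[
  \tfrac1{16}\E K\le\cL_j-\cL_{j+1}+45\delta(\Delta+\eps).
\]
The sum of $\E K$ over the $2H$ laps is therefore at most $16\cdot91H\delta(\Delta+\eps)$.
The last lap is chosen uniformly among $H$ of them, so it has
$\E K\le1456\,\delta(\Delta+\eps)$. By~\eqref{eq:self},
$\E\Xi\le6\E K+14(\Delta+\eps)$, and the lemma follows.
\end{proof}

\subsection{Proof for Direction Finding Step}\label{ss:dir}

\begin{lemma}\label{lem:contract}
The gap $\Gamma^+$ after the iteration satisfies $\E\Gamma^+\le0.96\,\Gamma$.
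\end{lemma}

\begin{proof}
All quantities refer to the last lap. Let
$Y_i:=\frac n{2\pi}\sum_{l:i_l=i}\hat J_l$, and define
\[
  \cE_s:=\{c=1\text{ and }\max_iY_i\le s\},\qquad s\in\{3,4\}.
\]

\emph{The event $\cE_3$ is likely.} By Chebyshev's inequality, with probability at
least $1-4/H\ge0.9$, at least $H/4$ of the first $H$ laps have $\tau<2\pi$. In that case
$c=1$, because $(1+\delta)^{H/4}\ge e^{L/2}\ge\kappa$. Next, $NY_i/(2n)$ is a sum of a
$\mathrm{Poisson}(N/n)$ number of standard exponentials. The Chernoff bound with
parameter $1/5$ and~\eqref{eq:N} give
\[
  \Pr(Y_i>3)\le\exp\Bigl(\frac Nn\Bigl(\frac14-\frac3{10}\Bigr)\Bigr)\le\frac1{10n}.
\]
Hence $\Pr(\cE_3)\ge4/5$.

\emph{The dual gain.} Let $\mathcal G\ge0$ be the increase of $D$ in the line search. On
$\cE_4$ we have $c=1$ and $\Omega=4$, so~\eqref{eq:dual} and~\eqref{eq:dir} give
\[
  \mathcal G\ge D(U)-D(A)=\min_q\bigl\{\tfrac12\nm q^2+\tfrac14M(q)\bigr\}
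  \ge\tfrac14\min_q\bigl\{\tfrac12\nm q^2+M(q)\bigr\}.
\]
Since $\Xi$ and $K$ are nonnegative, \eqref{eq:model} shows that, on every outcome,
\begin{equation}\label{eq:gain}
  4\mathcal G\ge1_{\cE_4}\bigl(S+\tfrac12\nm{\bar q}^2\bigr)-(\delta\Xi+3K).
\end{equation}
If $\cE_3$ holds and we add a Poisson point with $\hat J\le2\pi/n$, then $\cE_4$ holds.
The added point is accepted with probability at least $1/4$, and
\[
  \E\bigl[\hat J\,1_{\{\hat J\le2\pi/n\}}\bigr]
  =2h\Bigl(1-\Bigl(1+\frac N{2n}\Bigr)e^{-N/(2n)}\Bigr)\ge\frac{4h}3 .
\]
The Mecke formula and the convexity of $r$ now give
\[
  \E[1_{\cE_4}S]\ge\frac13\,\E\Bigl[1_{\cE_3}\frac1{2\pi}\int_0^{2\pi}r(q_t)\,dt\Bigr]
  \ge\frac13\,\E[1_{\cE_3}r(\bar q)].
\]
Combine this with~\eqref{eq:gain}, Lemma~\ref{lem:kin} and $\Delta+\eps\le2\Gamma$:
\[
  \E\mathcal G\ge\tfrac1{12}\E[1_{\cE_3}F(\bar q)]-2200\,\delta\,\Gamma .
\]

\emph{The new gap.} By~\eqref{eq:F},
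\[
  \Gamma^+=\min\{\Gamma,F(\bar q)\}-\mathcal G
  \le\Gamma-\tfrac1{12}1_{\cE_3}\bigl(\Gamma-F(\bar q)\bigr)-\mathcal G .
\]
Taking expectations, the terms in $F(\bar q)$ cancel, and
$\E\Gamma^+\le(1-\frac1{15}+0.022)\Gamma\le0.96\,\Gamma$.
\end{proof}

\subsection{Proof for Line Search Step and Count of Oracle Calls}

By~\eqref{eq:dual},
\[
  D(A+\gamma\Delta A)-D(A)
  =\gamma\Bigl(\frac1n\sum_i\Delta b_i-\ip{w(A)}{w(\Delta A)}\Bigr)
  -\frac{\gamma^2}2\nm{w(\Delta A)}^2,
\]
which is maximized on $[0,1]$ by~\eqref{eq:ls}.

Call the $\lceil13L\rceil$ iterations that share a value of $N$ a stage. An iteration
makes at most $2HN+n$ calls in expectation, so a stage makes $O(L^2N)$. Suppose that $N$
satisfies~\eqref{eq:N}. Whatever happened earlier, the stage starts with
$\Gamma\le\kappa\eps/2$. By Lemma~\ref{lem:contract}, the expectation of
$\Gamma1_{\{\Gamma>\eps\}}$ shrinks by a factor $0.96$ in each iteration. By Markov's
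inequality, the algorithm fails to stop in this stage with probability at most
$0.96^{13L}\kappa/2\le1/4$.

Let $N_\star=O(n\log(10n)+\sqrt{Ld_\eps\kappa})$ be the first value of $N$ that
satisfies~\eqref{eq:N}. The earlier stages cost $O(L^2N_\star)$ in total. The remaining
stages cost $O(L^2N_\star\sum_{s\ge0}2^s4^{-s})=O(L^2N_\star)$ in expectation. The
stopping rule guarantees the gap of the output. \qed

\section{Proof for Theorem~\ref{thm:moreau}}\label{app:moreau}

The lifted features are those of~\cite{THZK}. Write the lifted variable as
$(w,t_1/\sqrt{\lambda n\gsm},\dots,t_n/\sqrt{\lambda n\gsm})$ with $t_i\in\bR^m$. The
lifted objective is
\[
  \frac\lambda2\nm w^2
  +\frac1n\sum_i\Bigl(\Phi_i(\Psi_i^\top w+t_i)+\frac{\nm{t_i}^2}{2\gsm}\Bigr),
\]
and its minimum over the $t_i$ is $P_{\mathrm m}(w)$. Substituting $\widetilde\Psi_i$
in~\eqref{eq:dual} gives exactly $D_{\mathrm m}$. A lifted gap of at most $\eps$
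therefore implies $P_{\mathrm m}(z)-D_{\mathrm m}(A)\le\eps$, where $z$ consists of the
first $d$ coordinates of the output. Finally,
$\nm{\widetilde\Psi_i(\alpha-\alpha')}^2\le G^2+\lambda n\gsm B^2$. Apply
Theorem~\ref{thm:main} with $\kappa_{\mathrm m}$ in place of $\kappa$, and
Theorem~\ref{thm:deff}(a). \qed

\section{Proof for Theorem~\ref{thm:lower}}\label{app:lower}

Take $\lambda=1$, $G=2$ and $\eps=4/\kappa$. An $\eps$-minimizer $z$ satisfies
$\nm{z-w_\star}^2\le2\eps$. We give one random instance for each term of the bound. In
both, $\chi$ is a vector of independent uniform signs, and we may fix the random bits of
the algorithm.

\subsection{The Term $n$}

Let $d=1$ and $f_i(w)=\max\{0,1-\chi_iw\}$. This is a max hinge loss with $d_\eps=1$ and
$w_\star=\frac1n\sum_i\chi_i$. After at most $n/2$ calls, at least $n/2$ signs are unseen.
For the output to be correct, their sum must lie in a given interval of length
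$2n\sqrt{2\eps}\le\sqrt n/5$. This interval contains at most $\sqrt n/10+1$ possible
values, each of probability at most $\sqrt{2/n}$. For $n\ge16$ the success probability is
below $1/2$.

\subsection{The Term $\sqrt{k\kappa/\log\kappa}$}

Let $d:=\lfloor\sqrt{k\kappa/\log\kappa}/600\rfloor$. If $d=0$, the first term already
proves the theorem. Otherwise put $s:=1/(4d)$, and let every $f_i$ equal
\[
  f(w):=\max\Bigl\{0,\ \max_{j\in[d]}(1-\chi_jw_j),\ 1-\frac s2-s\ip\chi w\Bigr\}.
\]
This is an mdos loss with $m=d+2$, label $m$, simplex
$\mathcal B=\operatorname{conv}\{0,e_1,\dots,e_d,(1-s/2)e_{d+1}\}$, and feature columns
$-\chi_1e_1,\dots,-\chi_de_d$, $-s\chi/(1-s/2)$ and $0$. All the gradients have norm at
most $1$, so $G=2$ is valid.

At $s\chi$ the last piece exceeds every other piece by at least $s/4=1/(16d)$. Its
gradient is $-s\chi$, so $w_\star=s\chi$. There are $d+2\le\kappa$ pieces, so the threshold
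in Theorem~\ref{thm:deff}(c) is at most $8\sqrt{\log\kappa/(k\kappa)}\le1/(75d)$. No other
piece is nearly tied, and hence $d_\eps\le k$.

The rest is a sign-guessing argument in the style of~\cite{BGP}. Put
$\operatorname{sgn}(0):=1$. On a query $w$, disclose the signs $\chi_j$ in order of
decreasing $|w_j|$, with ties ordered by index, and stop at the first $j$ with
$\chi_j\ne\operatorname{sgn}(w_j)$. This $j$ minimizes $\chi_jw_j$. Its piece has value
$1+|w_j|$, while the last piece is at most $1+|w_j|/4$. The oracle may therefore return
piece $j$. If there is no such $j$, all the signs have been disclosed. In both cases the
answer is determined by the disclosed signs.

The undisclosed signs remain independent and uniform, so a query discloses at most two new
signs in expectation. After at most $d/16$ queries, Markov's inequality shows that at least
$d/2$ signs are undisclosed with probability at least $3/4$. Given this, by symmetry, the
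output has the wrong sign in at least $d/4$ coordinates with probability at least $1/2$. In
that case
\[
  \tfrac12\nm{z-w_\star}^2\ge\frac{ds^2}8=\frac1{128d}>\eps,
\]
because $d\le\kappa/600$. The algorithm thus fails with probability at least $3/8>1/3$. \qed

\end{document}
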